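\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf\Large $k$ Thresholds Are Enough:\\ Exactly When Miscalibrated Ratings Beat Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Shah exhibited problems in which numeric ratings give a strictly smaller error than rankings, however the reviewers are miscalibrated. We characterize when this happens. Suppose that each reviewer scores $k$ items through an unknown increasing function. For every assignment, every model of what the reviewers perceive, and every bounded loss on a finite set of decisions, some estimator uniformly beats a given ordinal estimator if and only if one does so by comparing each reviewer's scores with $k$ random thresholds. The number $k$ is optimal. This reduction reveals a Stein phenomenon in paired A/B tests. Under Gaussian noise and a moderate quality gap, majority vote is admissible with three or five reviewers, and is uniformly beaten with any odd number from seven on. Under Bradley--Terry noise it is admissible for every odd number. In finite Bayesian problems, one linear program decides whether ratings beat rankings, and a second decides whether some distribution of miscalibrations makes ratings worthless. The same method decides, for every horizon and rational loss, Samuels' question on the existence of noninformative exchangeable sequences.
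\end{abstract}

\section{Introduction}

\begin{quote}
\emph{``What could be an alternative to threshold comparison, to benefit from learning one of the numbers?''} (a question of Bruss and Cover, as recorded in~\cite{G16})
\end{quote}

Seven reviewers each score the same two designs. Four prefer the first design, by what look like small margins. Three prefer the second, by what look like large margins. Each reviewer has a private scale, so a small margin of one reviewer may mean more than a large margin of another. Is it ever justified to overrule the majority? What if the vote were three to two?

The usual advice under unknown miscalibration is to discard the scores and keep the rankings that they induce. Wang and Shah~\cite{WS} showed that this advice can be strictly suboptimal. In three settings, they constructed estimators that beat the ordinal baseline for \emph{every} choice of increasing calibration functions. Each construction finds decisions between which the rankings are exactly indifferent, and breaks the tie by a form of Cover's random threshold~\cite{C87}. There are also problems, such as the game of googol with at least three cards~\cite{G94}, in which no use of the numbers gives a uniform improvement. These examples leave two questions open:
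\begin{itemize}
\item For which assignments, noise models and losses can ratings uniformly beat rankings, and what kind of estimator does it take?
\item Can ratings only break ties, or can they overturn a decision that the rankings strictly prefer?
\end{itemize}

We answer both. If each reviewer scores $k$ items, the first question reduces exactly to the corresponding question for a rating scale with $k+1$ points, and $k$ random thresholds per reviewer succeed whenever any estimator does (Theorem~\ref{thm:main}). The size of this scale does not depend on the number of items, the number of reviewers, the noise or the loss. A search over all Borel functions of the scores thus becomes a finite-dimensional convex problem.

The reduction lets us prove matching positive and negative results. For paired A/B tests with any positive noise density, we find the exact number of reviewers at which majority vote becomes inadmissible (Theorem~\ref{thm:ab}). Under Gaussian noise and a moderate quality gap, the four-to-three vote above should sometimes be overruled, while majority vote among five cannot be improved. For ranking and other finite problems we obtain explicit linear programs (Theorem~\ref{thm:lp}).

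Our results concern the existence of a uniform improvement, which is the criterion of~\cite{WS}, and not its size. Noise in our model acts before calibration. Noise added to the reported score, as in an appendix of~\cite{WS}, is not covered.

\section{Preliminaries}

There are $m$ reviewers, each of whom scores $k\ge1$ items. We write $[n]=\{1,\dots,n\}$. For a totally ordered set $X$, let $W_t(X)$ be the set of $m\times t$ arrays over $X$ with non-decreasing rows. An array is \emph{tie-free} if its rows are strictly increasing. A tuple of maps $f=(f_1,\dots,f_m)$ acts on an array by applying $f_j$ to row $j$.

A \emph{rating problem} consists of a finite set $\mathcal A$ of decisions, a finite set $\mathcal O$, and an arbitrary set of \emph{scenarios}. Each scenario $\theta$ is a joint distribution of three objects:
\begin{itemize}
\item the ordinal data $O\in\mathcal O$, such as the assignment and each reviewer's ranking;
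\item a tie-free array $U\in W_k(\R)$, whose row $j$ lists in increasing order the values that reviewer $j$ perceives in the assigned items;
\item the vector $L\in[0,1]^{\mathcal A}$ of the losses of the decisions.
\end{itemize}
Any bounded loss can be rescaled to this range. The perceived values may be the true values or noisy versions of them, with any dependence. An adversarial ground truth corresponds to many scenarios, and a prior to a single one.

An estimator outputs a probability vector on $\mathcal A$. We consider three kinds.
\begin{itemize}
\item \textbf{Ordinal:} the estimator sees only $O$. We fix an ordinal baseline $\phi_0$, with risk $r_\theta=\E_\theta\langle\phi_0(O),L\rangle$.
\item \textbf{Cardinal:} a Borel estimator $\phi$ sees $O$ and the scores $f(U)$, where the calibration functions $f_j:\R\to\R$ are unknown and strictly increasing. Its risk is $R_\theta(\phi,f)=\E_\theta\langle\phi(O,f(U)),L\rangle$.
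\item \textbf{$K$-point:} an estimator $c$ sees $O$ and the levels $q(U)$, where the \emph{quantizers} $q_j:\R\to[K]$ are unknown and non-decreasing. Its risk is $R_\theta(c,q)=\E_\theta\langle c(O,q(U)),L\rangle$.
\end{itemize}
A $K$-point estimator is a finite table of numbers. It still sees the rankings, even between items on the same level.

\begin{definition}
A cardinal estimator $\phi$ \emph{strictly uniformly dominates} $\phi_0$ if $R_\theta(\phi,f)<r_\theta$ for all $\theta$ and $f$. It is \emph{safe} if $R_\theta(\phi,f)\le r_\theta$ for all $\theta$ and $f$, and \emph{profitable at $\theta$} if $R_\theta(\phi,f)<r_\theta$ for some $f$. The last two terms also apply to $K$-point estimators, with $q$ in place of $f$. The baseline is \emph{admissible} if no safe cardinal estimator is profitable at any scenario.
\end{definition}

We write $\delta_z$ for the unit mass at $z$, $\|\cdot\|$ for the total variation norm, and $\Phi$ for the standard normal distribution function.

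\section{Main results}

Proofs appear in Section~\ref{sec:proofs}.

\subsection{A canonical scale}

A $(k+1)$-point estimator $c$ can be run on real scores as follows. Draw independent standard normal thresholds $T_{j,1},\dots,T_{j,k}$ for each reviewer $j$. Replace each score $y$ of that reviewer by the level $1+\#\{i:T_{j,i}\le y\}$, and apply $c$. We call the result the \emph{threshold estimator} $\phi_c$.

\begin{theorem}\label{thm:main}
For every rating problem and every ordinal baseline $\phi_0$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some cardinal estimator strictly uniformly dominates $\phi_0$.
\item[(ii)] For each scenario $\theta$, some safe $(k+1)$-point estimator is profitable at $\theta$.
\item[(iii)] Some threshold estimator strictly uniformly dominates $\phi_0$.
\end{enumerate}
If $U$ has a Lebesgue density in every scenario, then $\phi_0$ is admissible if and only if no safe $(k+1)$-point estimator is profitable at any scenario. For every $k$, there is a problem in which (i) holds but no $k$-point estimator is profitable.
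\end{theorem}

For a single scenario with a density, the theorem gives an all-or-nothing law. If ratings can help under one calibration without hurting under any, then they can help under every calibration.

\subsubsection{Connections to the literature}

Random thresholds for the two-card game are described by Cover~\cite{C87}, and Gnedin~\cite{G16} showed that nothing else is needed in that game. Theorem~\ref{thm:main} shows that, as far as uniform dominance is concerned, nothing else is needed in any rating problem. Earlier exact results treat particular problems: the three settings of~\cite{WS}, the game of googol~\cite{G94}, a two-pile game~\cite{G16}, and certain stopping problems~\cite{GK}, the last building on an impossibility result of Hill~\cite{H68}.

Gravin, Sun and Tang~\cite{GST} showed that in finite ordinal problems an adversary can make the advantage of cardinal data arbitrarily small. Related arguments by Ramsey's theorem go back to~\cite{MSM}. These results do not say whether the advantage can be positive everywhere, but one lemma of~\cite{GST} is a key tool below. Brown~\cite{B88} studied admissibility in invariant nonparametric estimation problems alongside their multinomial analogs. Work on coarse or noisy ratings~\cite{S16,VSG,SSW} concerns error rates and the design of scales under specified response models.

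\subsection{A/B testing}

Two items have unknown values $x_1\ne x_2$, and the goal is to name the better one under the 0-1 loss. There are $m=2h+1\ge3$ reviewers, and each scores both items. Reviewer $j$ reports $f_j(x_i+\epsilon_{ij})$ for item $i$. The noise terms are i.i.d., with distribution function $F$ and an everywhere positive density. The scenarios are all pairs $(x_1,x_2)$ whose gap $|x_1-x_2|$ lies in a given nonempty set $D\subseteq(0,\infty)$. The baseline is majority vote, which has no ties to break.

For a gap $\Delta$, let $p>1/2$ be the probability that a reviewer prefers the better item. Define
\[
A(s)=(1-F(s-\Delta))F(s),\qquad B(s)=F(s-\Delta)(1-F(s)),
\]
\[
\lambda(\Delta)=\frac{p}{1-p},\qquad \Lambda(\Delta)=\inf_{s\in\R}\frac{A(s)}{B(s)}.
\]
Thus $\lambda$ is the odds that a reviewer is right. The ratio $A(s)/B(s)$ is the same odds given that a cut at $s$ separates the two perceived values, where $s$ is measured from the value of the worse item.

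Our estimator draws one standard normal threshold for each reviewer, and calls the reviewer \emph{emphatic} if it separates that reviewer's two scores. If the vote is $h+1$ to $h$ and the emphatic reviewers are exactly the $h$ dissenters, it follows the dissenters. Otherwise it follows the majority.

\begin{theorem}\label{thm:ab}
If $\Lambda(\Delta)^h\ge\lambda(\Delta)^{h+1}$ for all $\Delta\in D$, then this estimator strictly uniformly dominates majority vote. Otherwise majority vote is admissible among all cardinal estimators.
\end{theorem}

Gaussian noise gives the Thurstone model of paired comparisons, and Gumbel noise gives the Bradley--Terry model~\cite{Y77}. They behave differently.

\begin{corollary}\label{cor:seven}
Under standard Gaussian noise with $D\subseteq(0,\sqrt2\,]$, majority vote is admissible for $m\in\{3,5\}$ and is strictly uniformly dominated for every odd $m\ge7$. Under Gumbel noise, it is admissible for every odd $m\ge3$ and every $D$.
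\end{corollary}

The Gaussian range covers individual accuracies up to $\Phi(1)\approx84\%$. As in Stein's phenomenon~\cite{St56}, the natural invariant rule is admissible in low dimension and inadmissible from a critical dimension on.

\subsection{Ranking and other finite problems}

Call a problem \emph{finite} if it has one scenario and the entries of $U$ lie in $[n]$. Noiseless ranking, top-item selection and accept/reject decisions for $n$ items, with a prior on the true order, are finite: take the entries of $U$ to be ranks, and absorb the item values into the calibration functions. Let $\phi_0$ be a deterministic optimal ordinal estimator, so that dominating it means dominating all ordinal estimators. We discard values of $O$ that have probability zero.

A calibration is now a tie-free array $z\in W_n(\R)$, with $z_{j,i}=f_j(i)$. For a tie-free array $I$ of column indices, let $z_I$ be the array that keeps, in each row of $z$, the entries listed in that row of $I$. For a measure $\mu$ on $W_n(X)$, let $\mu_I$ be its image under $z\mapsto z_I$. Define the signed measures
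\[
\sigma_{o,a}[\mu]=\sum_I \E\big[(L_a-L_{\phi_0(o)})\,\ind\{O=o,\ U=I\}\big]\,\mu_I \qquad\text{on } W_k(X).
\]
If $z$ is drawn from $\mu$ independently of $(O,U,L)$, the risk of an estimator $\phi$ exceeds that of $\phi_0$ by
\begin{equation}\label{eq:excess}
\sum_{o,a}\int\phi_a(o,y)\,\sigma_{o,a}[\mu](dy).
\end{equation}
A probability measure $\mu$ on tie-free real arrays is \emph{noninformative} if $\phi_0$ is Bayes among all cardinal estimators, that is, if all $\sigma_{o,a}[\mu]\ge0$. Call $(o,a)$ \emph{suboptimal} if $\E[L_a-L_{\phi_0(o)}\mid O=o]>0$.

\begin{theorem}\label{thm:lp}
Consider any finite problem.
\begin{enumerate}
\item[(a)] No cardinal estimator strictly uniformly dominates $\phi_0$ if and only if some everywhere positive $\mu$ on $W_n([k+1])$ has $\sigma_{o,a}[\mu]\ge0$ for all $(o,a)$.
\item[(b)] A noninformative prior exists if and only if some $\mu$ as in (a) also makes $\sigma_{o,a}[\mu]$ everywhere positive for every suboptimal $(o,a)$.
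\item[(c)] Add a fee $t\ge0$ to the loss of every decision other than $\phi_0(O)$. There is a $t^*\in[0,1]$ such that $\phi_0$ is strictly uniformly dominated for $t<t^*$, and a noninformative prior exists for $t>t^*$. If $k=1$, then $t^*=0$.
\end{enumerate}
\end{theorem}

By scaling, ``positive'' can be replaced by ``at least one'', so (a) and (b) are linear programs. By (c), for all fees but one, either ratings help under every calibration or a random calibration makes them worthless. At the exceptional fee both alternatives can fail (Appendix~\ref{app:gap}). With one score per reviewer, ratings cannot pay any positive fee.

As an example, we extend the exact-recovery theorem of~\cite{WS} from random pairs to all designs.

\begin{corollary}\label{cor:rank}
Consider noiseless recovery of a uniformly random ranking under the 0-1 loss, with any assignment that is independent of the ranking. Some cardinal estimator strictly uniformly dominates all ordinal estimators if and only if, with positive probability, the ordinal data fail to determine the rank of some scored item.
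\end{corollary}

In~\cite{WS} the calibrations may also depend on the true ranking. If the law of the assignment is invariant under relabeling the items, as it is there, this changes nothing. Indeed, once the estimator relabels the items at random, its conditional risk under a given $z$ is the same for all true rankings.

\section{Proofs}\label{sec:proofs}

We use two known results throughout.

\begin{fact}[{\cite[Lemma 2.4]{GST}}]\label{fact:osi}
For every $N\ge1$ and $\eta>0$ there are an integer $S$ and a random strictly increasing tuple $Z\in[S]^N$ such that the laws of any two subtuples of equal length are within total variation distance $\eta$.
\end{fact}

\begin{fact}[Mycielski]\label{fact:myc}
Let $X$ be a Cantor space, let $\psi$ be a Borel map from $X^d$ to a Euclidean space, and let finitely many nonempty open subsets of $X$ be given. There is a Cantor set $C\subseteq X$ meeting each of them such that the restriction of $\psi$ to the $d$-tuples of distinct points of $C$ is continuous.
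\end{fact}

Fact~\ref{fact:myc} combines Theorems 8.38 and 19.1 of~\cite{K95}. We use it as follows. Suppose that each reviewer $j$ has finitely many disjoint Cantor sets $C_{j,v}\subset\R$. Taking $X$ to be the disjoint union of all these sets and $d=mk$, we can shrink each to a Cantor subset so that a given $\phi$ is continuous on the tie-free arrays with row $j$ in $\bigcup_vC_{j,v}$ for every $j$. Note also that $\R$ maps strictly increasingly into any Cantor set, through $\Phi$ and the quantile function of an atomless measure on that set.

\subsection{Proof of Theorem~\ref{thm:main}}

The implication (iii)$\Rightarrow$(i) is trivial. We first prove (ii)$\Rightarrow$(iii). We then extract a finite table from an arbitrary cardinal estimator, and reduce its number of levels with the following lemma.

\begin{lemma}\label{lem:span}
Let $q:Y\to X$ be a non-decreasing map between totally ordered sets that takes $M<\infty$ values. There are non-decreasing maps $q^i:Y\to X$, each taking at most $k+1$ values, and finitely many reals $\alpha_i$ with $\sum_i\alpha_i=1$ and $\sum_i|\alpha_i|\le2^{(k+1)M}$, such that
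\[
\delta_{q(y)}=\sum_i\alpha_i\,\delta_{q^i(y)}\qquad\text{for every tuple $y$ of at most $k$ points of $Y$.}
\]
\end{lemma}

\paragraph{From (ii) to (iii).}
The safe $(k+1)$-point estimators form a nonempty convex set in a finite-dimensional space. Let $c$ lie in its relative interior. For each $(\theta,q)$, the function $r_\theta-R_\theta(\cdot,q)$ is affine and nonnegative on this set. If it is positive anywhere on the set, it is therefore positive at $c$. By (ii), $c$ is profitable at every scenario.

Fix $\theta$ and $f$. Given the thresholds $T$, the estimator $\phi_c$ applies $c$ under the quantizers
\[
q^T_j(u)=1+\sum_{i=1}^k\ind\{f_j(u)\ge T_{j,i}\},
\]
so its conditional risk is at most $r_\theta$. We show that the inequality is strict with positive probability.

Choose $q$ with $R_\theta(c,q)<r_\theta$, and write $q_j=1+\sum_i\ind_{H_{j,i}}$ with $H_{j,i}=\{q_j>i\}$. Let $\eta>0$. According as $H_{j,i}$ equals $(x,\infty)$, $[x,\infty)$, $\emptyset$ or $\R$, let $(a,b)$ be
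\[
(x,x+\eta),\qquad(x-\eta,x),\qquad(1/\eta,1/\eta+1)\qquad\text{or}\qquad(-1/\eta-1,-1/\eta).
\]
With positive probability, every $T_{j,i}$ lies in its interval $(f_j(a),f_j(b))$. On this event, $q^T_j$ agrees with $q_j$ outside a deterministic set that decreases to $\emptyset$ as $\eta\downarrow0$. For small $\eta$ we thus have $R_\theta(c,q^T)<r_\theta$ on the event, which proves (iii).

The same argument shows that if any $c$ is safe and profitable at $\theta$, then so is $\phi_c$. This gives one direction of the statement on admissibility.

\paragraph{From a cardinal estimator to a $(k+1)$-point estimator.}
Fix $\theta$ and a safe cardinal estimator $\phi$. Assume one of the following:
\begin{enumerate}
\item[(A)] $R_\theta(\phi,f)<r_\theta$ for every $f$;
\item[(B)] $R_\theta(\phi,f^0)<r_\theta$ for some $f^0$, and $U$ has a density under $\theta$.
\end{enumerate}
We construct a safe $(k+1)$-point estimator that is profitable at $\theta$. Case (A) gives (i)$\Rightarrow$(ii), and case (B) completes the statement on admissibility. Call the intervals cut out by the points $\{i/N:|i|\le N^2\}$ the \emph{$N$-cells}, and number them from left to right.

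\medskip\noindent\textbf{Step 1: a profitable product of Cantor sets.}
We find $\gamma>0$, $M\ge k+1$, quantizers $q^0$ into $[M]$, and Cantor sets $C_{j,1}<\dots<C_{j,M}$ for each $j$, with the following property. Let $p=(p_{j,v})$ act on arrays of levels by $v\mapsto p_{j,v}$ in row $j$, and let $G$ be the event that $q^0(U)$ is tie-free. Then
\begin{equation}\label{eq:box}
Q(p):=\E_\theta\big[\langle\phi(O,p(q^0(U))),L\rangle\ind_G\big]+\Prob_\theta(G^c)\le r_\theta-\gamma\qquad\text{for all }p\in\prod_{j,v}C_{j,v}.
\end{equation}

\emph{Case (A).} By Fact~\ref{fact:myc}, choose one Cantor set $C_j$ per reviewer such that $\phi$ is continuous on the corresponding tie-free arrays. Take strictly increasing maps $f^0_j:\R\to C_j$. Split each $C_j$ into $M$ consecutive Cantor pieces, and let $q_j^0(u)$ be the index of the piece containing $f^0_j(u)$. Let the largest diameter of a piece tend to zero. For each outcome, $G$ eventually holds and $p(q^0(U))\to f^0(U)$ uniformly in $p$. By continuity and bounded convergence, $\sup_pQ(p)\to R_\theta(\phi,f^0)<r_\theta$.

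\emph{Case (B).} Replace $\phi(o,y)$ by $\phi(o,f^0(y))$. This preserves safety, and lets us assume that $f^0$ is the identity. Let $q^0_j(u)$ be the index of the $N$-cell of $u$. Draw the $p_{j,v}$ independently and uniformly from the cells, using a bounded subinterval for each of the two unbounded cells. For each outcome and all large $N$, the event $G$ holds, and the average over $p$ of $\phi(O,p(q^0(U)))$ is the mean of $\phi(O,\cdot)$ on the grid cube containing $U$. Since $U$ has a density, Lebesgue's differentiation theorem gives $\E_pQ(p)\to R_\theta(\phi,f^0)<r_\theta$. Hence, for some $N$ and $\gamma$, we have $Q\le r_\theta-\gamma$ on a compact set $K_0\subset\R^{mM}$ of positive measure inside the product of the cells.

Such a set contains a product of Cantor sets (cf.~\cite{E54}). To see this, use the continuity of translation in $L^1$ to choose $t_i>0$, with $t_{i+1}<t_i/3$, such that each
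\[
K_i=\bigcap_{e\in\{0,1\}^{mM}}(K_{i-1}-t_ie)
\]
has positive measure. For $x\in\bigcap_iK_i$, the product of the Cantor sets $x_{j,v}+\{\sum_ie_it_i:e_i\in\{0,1\}\}$ lies in $K_0$.

\medskip\noindent\textbf{Step 2: a safe $M$-point estimator.}
Shrink the sets $C_{j,v}$ by Fact~\ref{fact:myc}, which preserves~\eqref{eq:box}, and put $C_j=\bigcup_vC_{j,v}$. Let $g_j:\R\to C_j$ be non-decreasing with finitely many values. Then $g_j$ is a uniform limit of strictly increasing maps into $C_j$: map each interval of constancy into a small Cantor subset near its value. Since $\phi$ is safe and losses are nonnegative, continuity gives
\begin{equation}\label{eq:step}
\E_{\theta'}\big[\langle\phi(O,g(U)),L\rangle\,\ind\{g(U)\text{ is tie-free}\}\big]\le r_{\theta'}\qquad\text{for every scenario }\theta'.
\end{equation}

We must define the new estimator on arrays with ties, where $\phi$ is undefined. Fix $N\ge k$. Take $Z$ from Fact~\ref{fact:osi}, with one coordinate per $N$-cell and $\eta=1/N$. For each $(j,v)$, map an independent copy of $Z$ strictly increasingly into $C_{j,v}$, and call the result $Z^{j,v}$. For $\ell\in W_k([M])$, form the tie-free array $Y(\ell)$ by replacing the entries equal to $v$ in row $j$ by $Z^{j,v}_1,Z^{j,v}_2,\dots$, in order. Define
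\[
c_N(o,\ell)=\E\,\phi(o,Y(\ell)).
\]
For tie-free $\ell$ we have $Y(\ell)=p(\ell)$ with $p_{j,v}=Z^{j,v}_1$. So~\eqref{eq:box} gives $R_\theta(c_N,q^0)\le r_\theta-\gamma$.

Now take any scenario $\theta'$ and any quantizers $q$ into $[M]$. Define the random non-decreasing step function $g_j(u)=Z_i^{j,q_j(u)}$, where $i$ is the index of the $N$-cell of $u$. Let $G_N$ be the event that in each row of $U$ the entries lie in distinct cells. For each outcome in $G_N$, the array $g(U)$ is tie-free. It consists of at most $mk$ independent blocks, each a subtuple of some $Z^{j,v}$. Its law is therefore within distance $mk/N$ of the law of $Y(q(U))$. Averaging~\eqref{eq:step} over $g$ gives
\[
R_{\theta'}(c_N,q)\le r_{\theta'}+\Prob_{\theta'}(G_N^c)+mk/N.
\]
The last two terms tend to zero. The tables $c_N$ do not depend on $(\theta',q)$, and they lie in a fixed compact set. Any limit point $c$ is therefore safe, and satisfies $R_\theta(c,q^0)<r_\theta$.

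\medskip\noindent\textbf{Step 3: from $M$ levels to $k+1$.}
Apply Lemma~\ref{lem:span} to each $q^0_j$ and multiply out. This expresses $R_\theta(c,q^0)$ as an affine combination of risks $R_\theta(c,q)$ in which every $q_j$ uses at most $k+1$ levels. One of these risks differs from $r_\theta$, and by safety it is smaller. For each reviewer, keep $k+1$ levels that include those used by this $q_j$, and relabel them in order as $[k+1]$. The restriction of $c$ to these levels is safe and profitable at $\theta$.

\paragraph{Optimality of $k+1$.}
Take one reviewer and constant $O$. Let $U_i$ be uniform on $\{2i-1,2i\}$, independently for $i\in[k]$. The task is to guess the parity of the number of odd $U_i$, and $\phi_0$ guesses ``odd''. If $c(y)$ is the probability of guessing ``even'', the improvement over $\phi_0$ is
\[
\E\big[(-1)^{\#\{i:\,U_i\text{ odd}\}}\,c(q(U))\big].
\]
It vanishes if $q(2i-1)=q(2i)$ for some $i$, which is unavoidable with $k$ levels. For $c(y)=\prod_i\ind\{y_i>i\}$, it equals
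\[
2^{-k}\prod_i\big(\ind\{q(2i)>i\}-\ind\{q(2i-1)>i\}\big).
\]
This is always nonnegative, and it is positive when $q(2i-1)=i$ and $q(2i)=i+1$ for all $i$. So (ii) holds, and hence (i). \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:span}}

We use induction on $M$. There is nothing to prove if $M\le k+1$. Otherwise let $v_1<\dots<v_M$ be the values of $q$. For $T\subseteq[k+1]$, obtain $q_T$ from $q$ by raising the value on $q^{-1}(v_i)$ to $v_{i+1}$ for each $i\in T$. Each $q_T$ is non-decreasing. If $T\ne\emptyset$, then $q_T$ omits $v_{\min T}$, so it takes fewer than $M$ values.

A tuple $y$ of at most $k$ points misses $q^{-1}(v_i)$ for some $i\in[k+1]$. Then $q_T(y)$ does not depend on whether $i\in T$, so $\sum_T(-1)^{|T|}\delta_{q_T(y)}=0$. Solve for the term $T=\emptyset$, and apply the induction hypothesis to the other $2^{k+1}-1$ terms. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ab}}

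\paragraph{Dominance.}
Fix a scenario with gap $\Delta$ and the calibration functions, and condition on the thresholds. The threshold of reviewer $j$ corresponds to a cut $s_j\in[-\infty,\infty]$ on the perceived values. Put $A_j=A(s_j)$ and $B_j=B(s_j)$, both zero if $s_j$ is infinite. The reviewer is right and emphatic with probability $A_j$, and wrong and emphatic with probability $B_j$. The improvement over majority vote is thus
\[
\sum_{J\subset[m],\,|J|=h}\Big[\prod_{j\in J}A_j\prod_{j\notin J}(1-p-B_j)-\prod_{j\in J}B_j\prod_{j\notin J}(p-A_j)\Big].
\]
We have $B_j\le A_j/\Lambda$. The hypothesis gives $\Lambda>\lambda$, so $0\le p-A_j\le\lambda(1-p-B_j)$, and the second inequality is strict if $s_j$ is finite. In each bracket, the second product is therefore at most $\lambda^{h+1}/\Lambda^h\le1$ times the first. It is strictly smaller when all cuts are finite. Since the $f_j$ are strictly increasing, this event has positive probability.

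\paragraph{Admissibility.}
Suppose that $\Lambda^h<\lambda^{h+1}$ at some $\Delta\in D$. We first show that $\Gamma:=\sup_sA(s)/B(s)$ is at least $\lambda$. Clearly $\Gamma>1$, and we may assume that it is finite. The inequality $A\le\Gamma B$ rearranges to $1-F(s-\Delta)\le w(F(s))$, where
\[
w(v)=\frac{\Gamma(1-v)}{v+\Gamma(1-v)}.
\]
Since $w$ is concave,
\[
p=\int(1-F(s-\Delta))\,dF(s)\le\int_0^1w(v)\,dv\le w(1/2)=\frac{\Gamma}{1+\Gamma},
\]
so $\lambda\le\Gamma$. As $A/B$ is continuous, there is a cut $s$ at which $\omega=A(s)/B(s)$ lies strictly between $\lambda^{h/(h+1)}$ and $\lambda^{(h+1)/h}$. Hence there are numbers $1<a<b$ with $\lambda,\omega\in(a,b)$ and $a^{h+1}>b^h$.

Let $(x_1,x_2)$ be $(\Delta,0)$ or $(0,\Delta)$ with equal probability. Independently give each reviewer a random quantizer into $[3]$. Each of the three constant quantizers has probability $(1-\eta)/3$. Each of the three quantizers with a single jump at $s$ has probability $\eta/3$.

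A reviewer's report consists of a preferred item and two levels, and every report has positive probability. Its likelihood ratio in favor of the preferred item equals $\omega$ if the levels differ. If they agree, the ratio tends to $\lambda$ as $\eta\to0$. For small $\eta$, all these ratios lie in $(a,b)$. The posterior odds in favor of the majority are then at least $a^{h+1}/b^h>1$ for every combination of reports.

So majority vote is the unique Bayes $3$-point estimator. A safe $3$-point estimator has no larger Bayes risk, and hence equals majority vote. Theorem~\ref{thm:main} now gives admissibility. \hfill$\square$

\subsubsection{Proof of Corollary~\ref{cor:seven}}

Let $\psi=\log(\Phi/(1-\Phi))$. Under Gaussian noise, $\log(A(s)/B(s))=\psi(s)-\psi(s-\Delta)$ and $\log\lambda=\psi(\Delta/\sqrt2)$. We have $\psi'(s)=H(s)+H(-s)$, where the hazard rate $H=\Phi'/(1-\Phi)$ is convex~\cite{Sa53}. So $\psi'$ is even and convex, and hence non-decreasing in $|s|$. It follows that $\log\Lambda=2\psi(\Delta/2)$, and that $\psi(x)/x$ is non-decreasing for $x>0$. Therefore
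\[
\frac{\log\Lambda}{\log\lambda}=\sqrt2\cdot\frac{\psi(\Delta/2)/(\Delta/2)}{\psi(\Delta/\sqrt2)/(\Delta/\sqrt2)}\le\sqrt2<\frac32.
\]
For $\Delta\le\sqrt2$, the same ratio is at least
\[
\frac{\sqrt2\,\psi'(0)}{\psi(1)}=\frac{4/\sqrt\pi}{\psi(1)}>\frac{2.25}{1.67}>\frac43.
\]
Thus the ratio is at least $(h+1)/h$ exactly when $h\ge3$.

Under Gumbel noise, $F(s)=\exp(-e^{-s})$, so $\lambda=e^\Delta$ and $F(s-\Delta)=F(s)^\lambda$. Then $A/B=(F^{-\lambda}-1)/(F^{-1}-1)$, which tends to $\lambda$ as $s\to\infty$. So $\Lambda\le\lambda$, and the condition fails for every $h$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lp}}

The main work is in part (b), where a distribution with ties must be turned into one without ties while linear identities are preserved exactly. A \emph{marginal system of order $k$} has finitely many unknown measures $\nu^b$ on $W_{t_b}(X)$ and finitely many equations
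\[
\sum_{b,I}\gamma_{b,I}\,(\nu^b)_I=0
\]
with real coefficients. Within one equation, all the arrays $I$ have the same number of columns, which is at most $k$. The same system can be posed over any ordered set $X$.

\begin{lemma}\label{lem:lift}
A marginal system of order $k$ has a solution over $\R$ in nonzero finite nonnegative measures on tie-free arrays if and only if it has an everywhere positive solution over $[k+1]$.
\end{lemma}

\paragraph{Part (a).}
Quantizers restricted to $[n]$ are the arrays $z\in W_n([k+1])$. By~\eqref{eq:excess}, the excess risk of $c$ at $z$ is $(\mathsf Mc)(z)$, for a matrix $\mathsf M$ with $\mathsf M^\top\mu=(\sigma_{o,a}[\mu])_{o,a}$. The columns with $a=\phi_0(o)$ vanish. So any vector $c\ge0$ can be scaled down and completed to an estimator by giving the remaining probability to $\phi_0(o)$.

By Theorem~\ref{thm:main}, dominance is therefore impossible exactly when
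\[
\max\{-\ind^\top\mathsf Mc:\ c\ge0,\ \mathsf Mc\le0\}=0.
\]
By linear programming duality, this holds exactly when $\mathsf M^\top(\ind+y)\ge0$ for some $y\ge0$. Up to scaling, this is the stated condition.

\paragraph{Part (b).}
For a nonzero $\mu\ge0$, the total mass of $\sigma_{o,a}[\mu]$ is positive if $(o,a)$ is suboptimal, and zero otherwise. So all these measures are nonnegative exactly when the suboptimal ones are nonzero and nonnegative and the others vanish. Apply Lemma~\ref{lem:lift} to the system whose unknowns are $\mu$ and one measure $\nu^{o,a}$ for each suboptimal pair. Its equations are $\sigma_{o,a}[\mu]=\nu^{o,a}$ for the suboptimal pairs and $\sigma_{o,a}[\mu]=0$ for the others.

\paragraph{Part (c).}
The condition in (a) holds at fee $1$. Let $t^*$ be the infimum of the fees at which it holds. For $t<t^*$, part (a) gives dominance. Raising the fee by $s>0$ adds $s\sum_I\Prob(O=o,U=I)\mu_I$ to $\sigma_{o,a}[\mu]$ for every $a\ne\phi_0(o)$. This term is everywhere positive when $\mu$ is. So the condition in (b) holds for all $t>t^*$.

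If $k=1$ and $t>0$, take $\mu$ uniform on the arrays with constant rows. Every $\mu_I$ is then uniform on $W_1([2])$, so $\sigma_{o,a}[\mu]$ is everywhere positive for $a\ne\phi_0(o)$. This persists when $\mu$ is slightly perturbed to be everywhere positive. Hence $t^*=0$. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:lift}}

Applying non-decreasing maps to the rows sends solutions to solutions. Given a tie-free solution over $\R$, apply $k$ independent normal thresholds per row and average. Each tie-free array is sent to each array of the same shape over $[k+1]$ with positive probability. So the resulting solution is everywhere positive.

For the converse, let $\nu_1$ be a solution over $[k+1]$, scaled so that all its entries are at least $1$. We repeatedly split the levels to remove most ties, and repair the small negative mass that this creates. The norm of a family $(\nu^b)$ is the sum of the norms of its members. Put $n=\max_bt_b$.

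\medskip\noindent\textbf{Step 1: repair at a cost independent of the scale.}
We claim that there is a constant $K$ with the following property. For every finite ordered set $X$ with $|X|\ge k+1$, every signed solution $\nu$ over $X$ is within $K\|\nu^-\|$ of a nonnegative solution, where $\nu^-$ is the negative part.

It suffices to find, for each $b$ and $z\in W_{t_b}(X)$, a nonnegative solution $\xi_{b,z}$ of norm at most $K$ whose component $b$ gives $z$ mass at least $1$. We can then add $\sum_{b,z}(\nu^b)^-(z)\,\xi_{b,z}$ to $\nu$.

If each row of $z$ has at most $k+1$ distinct entries, push $\nu_1$ forward by increasing injections $[k+1]\to X$ whose ranges contain these entries. For general $z$, apply Lemma~\ref{lem:span} to each row and multiply out. We obtain arrays $z^i$ of the previous kind such that all marginals of $\delta_z-\sum_i\alpha_i\delta_{z^i}$ with at most $k$ columns vanish, and $\sum_i|\alpha_i|\le2^{(k+1)nm}$. Placed in component $b$, with the other components zero, this signed measure is a solution. Adding $\sum_i|\alpha_i|\,\xi_{b,z^i}$ to it gives $\xi_{b,z}$.

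\medskip\noindent\textbf{Step 2: an exact signed version of Fact~\ref{fact:osi}.}
Let $d_i$ delete the $i$th entry of a tuple, and let it act on measures by pushforward. We claim that for every $\varepsilon>0$ there is an $S$ and, for $0\le t\le n$, a probability measure $\rho_t$ on strictly increasing tuples in $[S]^t$ and a signed measure $\tau_t$ on non-decreasing tuples in $[S]^t$, such that
\begin{equation}\label{eq:tau}
\tau_0=1,\qquad d_i\tau_t=\tau_{t-1}\quad(1\le i\le t),\qquad\|\tau_t-\rho_t\|\le\varepsilon.
\end{equation}
Let $\rho_t$ be the law of $(Z_1,\dots,Z_t)$ in Fact~\ref{fact:osi}, so that $\|d_i\rho_t-\rho_{t-1}\|\le2\eta$. We correct the errors by a variant of Moore's filling argument for simplicial groups~\cite{M67}.

Suppose that $\tau_0,\dots,\tau_{t-1}$ are constructed, and put $e_i=\tau_{t-1}-d_i\rho_t$ for $i\in[t]$. Since $d_id_j=d_{j-1}d_i$ for $i<j$, we have
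\begin{equation}\label{eq:compat}
d_ie_j=d_{j-1}e_i\qquad(i<j).
\end{equation}
For $r=1,\dots,t$ in turn, suppose that $e_1=\dots=e_{r-1}=0$. Let $w_r$ be the image of $e_r$ under duplicating the $r$th entry if $r<t$, or under appending the entry $S$ if $r=t$. Then $d_rw_r=e_r$. For $i<r$, the measure $d_iw_r$ is an image of $d_ie_r=d_{r-1}e_i=0$, so it vanishes. Replace every $e_i$ by $e_i-d_iw_r$. This preserves~\eqref{eq:compat}, makes $e_1,\dots,e_r$ zero, and at most doubles $\max_i\|e_i\|$.

At the end, $\tau_t=\rho_t+\sum_rw_r$ has the required marginals, and
\[
\|\tau_t-\rho_t\|\le2^t\big(\|\tau_{t-1}-\rho_{t-1}\|+2\eta\big).
\]
This bound does not involve $S$, so a small enough $\eta$ gives~\eqref{eq:tau}.

\medskip\noindent\textbf{Step 3: splitting the levels.}
Let $\nu$ be a nonnegative solution over a finite set $X$ with $|X|\ge k+1$. Order $X\times[S]$ lexicographically. Given an array over $X$, attach second coordinates to each maximal block of $t$ equal entries in a row according to $\tau_t$, taking the product measure over all blocks. This defines a linear map $\mathsf S$ on measures. By~\eqref{eq:tau} it commutes with taking marginals, so $\mathsf S\nu$ is a signed solution over $X\times[S]$.

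Using $\rho_t$ in place of $\tau_t$ gives a nonnegative family $\mathsf S^+\nu$ on tie-free arrays, whose projection to $X$ is $\nu$. An array has at most $mn$ blocks, so
\[
\|\mathsf S\nu-\mathsf S^+\nu\|\le\big((1+\varepsilon)^{mn}-1\big)\|\nu\|.
\]
This also bounds the negative part of $\mathsf S\nu$. The constant of Step 1 does not depend on $S$. So by choosing $\varepsilon$ small, we obtain a nonnegative solution over $X\times[S]$ that is as close to $\mathsf S^+\nu$ as we wish.

\medskip\noindent\textbf{Step 4: the limit.}
Starting from $\nu_1$ over $X_1=[k+1]$, construct nonnegative solutions $\nu_{i+1}$ over $X_{i+1}=X_i\times[S_i]$ with $\|\nu_{i+1}-\mathsf S^+\nu_i\|\le2^{-i-1}$. For fixed $i$, the projections of $\nu_l$ to $X_i$ form a Cauchy sequence in $l$. Their limit $\bar\nu_i$ is a nonnegative solution with $\|\bar\nu_i-\nu_i\|\le2^{-i}$.

The $\bar\nu_i$ are consistent under projection. By Kolmogorov's extension theorem, they define finite measures on arrays over the lexicographically ordered product $X_\infty=[k+1]\times\prod_i[S_i]$. The equations hold on cylinder sets, and hence hold. Each component has mass at least $1/2$. A tie over $X_\infty$ is a tie over every $X_{i+1}$, where ties have mass at most $2^{-i}$. So ties have mass zero. Finally, $X_\infty$ embeds continuously and strictly increasingly in $\R$, by the usual nested-interval construction of a Cantor set. \hfill$\square$

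\subsubsection{Proof of Corollary~\ref{cor:rank}}

If $U$ is a function of $O$, then under any fixed calibration a cardinal estimator is an ordinal one, so it cannot dominate.

Otherwise, suppose that $\mu$ is as in Theorem~\ref{thm:lp}(a). Given $O=o$, all consistent rankings $\pi$ are equally likely. Let $I(\pi)$ be the value of $U$ under $\pi$. Then $\sigma_{o,\pi}[\mu]$ is a positive multiple of $\mu_{I(\phi_0(o))}-\mu_{I(\pi)}$. It is nonnegative and has mass zero, so $\mu_{I(\pi)}$ is the same for all consistent $\pi$.

For some $o$, an item scored by some reviewer $j$ has ranks $r<r'$ in two consistent rankings. Then $z_{j,r}$ and $z_{j,r'}$ have the same distribution under $\mu$. This is impossible, because $z_{j,r}\le z_{j,r'}$ always holds and is strict on a set of positive mass. So no such $\mu$ exists, and Theorem~\ref{thm:lp}(a) gives dominance. \hfill$\square$

\section{Discussion}

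Whether arbitrarily miscalibrated ratings can uniformly beat rankings is settled on a scale with $k+1$ points. Tie-breaking is the only source of uniform improvement in finite problems with one score per reviewer. With two scores, the gap between them can justify overruling a strict ordinal preference.

Several questions remain. The linear programs of Theorem~\ref{thm:lp} are exponential in the number of reviewers, and we do not know the complexity of deciding dominance for succinctly described designs. We have not shown that threshold estimators give the largest improvement, or that they are themselves admissible. It would also be useful to extend Theorem~\ref{thm:lp}(b) to continuous perceived values, and Theorem~\ref{thm:ab} to more than two items.

\appendix
\section*{Appendix: Extensions}

\section{Optimal stopping}

An exchangeable sequence of $n\ge2$ distinct reals is revealed one term at a time. The observer must stop at some term, and pays a given function of its rank among all $n$. Let $v$ be the optimal expected loss among rules that see only relative ranks. Samuels asked whether some exchangeable sequence is \emph{noninformative}, meaning that rules that see the values also cannot do better than $v$; see~\cite{GK}. Such a sequence exists for the best-choice loss when $n\ge3$~\cite{G94}. Gnedin and Krengel~\cite{GK} gave conditions for a given distribution to be noninformative, and proved that none exists for certain losses, including expected rank with even $n$. Lemma~\ref{lem:lift} gives a finite criterion for existence under every loss.

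\begin{theorem}\label{thm:stop}
For every $n$ and every loss, a noninformative exchangeable sequence exists if and only if one of finitely many explicit linear programs over an $n$-point scale is feasible. In particular, Samuels' question is decidable for rational losses.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:stop}}

An exchangeable sequence without ties is a sorted tuple with some law $\mu$, revealed in an independent uniformly random order. Let $h$ be a relative order of the first $t$ terms. Let $P_h(E)$ be the expected loss of stopping at time $t$, on the event that the order is $h$ and the sorted first $t$ terms lie in $E$. The signed measure $P_h$ is a fixed linear combination of marginals of $\mu$.

We claim that $\mu$ is noninformative exactly when there are finite signed measures $V_h$ on tie-free tuples such that
\[
V_h=P_h\quad(t=n),\qquad V_h\le P_h\ \text{ and }\ V_h\le\sum_{h'}d\,V_{h'}\quad(t<n),
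\]
and the measure $V_h$ at $t=1$ has total mass $v\|\mu\|$. Here $h'$ ranges over the one-step extensions of $h$, and $d$ deletes the newest term.

If such measures exist, backward induction shows that a rule reaching $(h,y)$ with probability $w(y)$ incurs loss at least $\int w\,dV_h$ from then on. So every rule has loss at least $v$. Conversely, define $V_h$ as the minimum of its two upper bounds in the lattice of signed measures. This is Bellman's recursion, so the total mass at $t=1$ is the optimal loss, which is $v$ for a noninformative $\mu$.

Introduce a nonnegative slack measure for each inequality, and eliminate the $V_h$. The result is a marginal system of order $n-1$ with $m=1$. For each subset of the slack measures, set those to zero and require the others, together with $\mu$, to be nonzero. By Lemma~\ref{lem:lift}, each of these finitely many cases is a linear program over $[n]$. \hfill$\square$

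\section{A baseline that is neither dominated nor Bayes}\label{app:gap}

The two criteria of Theorem~\ref{thm:lp} are different. Let one reviewer score a uniformly random pair out of four items, let $O$ be constant, and let there be two decisions. Choose the losses so that leaving the baseline saves an amount proportional to $2,-2,-1,-1,1,0$ when the ranks are $13,12,23,24,34,14$, respectively. These numbers sum to $-1$, so the baseline is the unique optimal ordinal decision. Leaving it with probability $c(y_1,y_2)$ saves an amount proportional to
\[
2\,\partial c(z_1,z_2,z_3)-\partial c(z_2,z_3,z_4),\qquad\text{where }\ \partial c(x,y,w)=c(x,w)-c(x,y)-c(y,w).
\]

Let $c$ be a safe $3$-point estimator. Constant arrays $z$ force $c(y,y)=0$, so $\partial c$ vanishes except possibly at $(1,2,3)$. The arrays $(1,2,3,3)$ and $(1,1,2,3)$ force it to vanish there too. So $c$ is not profitable, and by Theorem~\ref{thm:main} the baseline is not strictly uniformly dominated.

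On the other hand, $c(y_1,y_2)=\Phi(y_2)-\Phi(y_1)$ is positive on all tie-free real pairs and has $\partial c=0$. It therefore has exactly the risk of the baseline. Under a noninformative prior, \eqref{eq:excess} would make its risk strictly larger. So no noninformative prior exists.

\end{document}
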